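\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Ot}{\tilde{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Paying for misspecification with computation instead of regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contextual bandit algorithms built on regression need very few oracle calls, but their regret bounds acquire a term linear in the horizon $T$ when the reward model is wrong. Algorithms built on a classification oracle have no such term, but they call that oracle about $\sqrt{T}$ times. We show that the error of a reward model can be moved out of the regret and into the number of classification calls. With $K$ actions and a policy class $\Pi$, our algorithm has regret $\Ot(\sqrt{KT\ln|\Pi|})$ however poor the model is. If the model class $\F$ has root mean squared misspecification $\kappa$, it makes $\Ot(1+\kappa\sqrt{KT/\ln|\Pi|}+\ln|\F|/\ln|\Pi|)$ classification calls, without knowing $\kappa$. We prove that the bias term and the variance term in this bound are both necessary. More generally, we determine up to logarithmic factors how many calls are needed for any regret target and any model quality, whenever that number exceeds $K$ by a logarithmic margin. Our main tool is a cascade of logarithmically many samples that lets the classification oracle correct the model polynomially many times without overfitting.
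\end{abstract}

\section{Introduction}
\label{sec:intro}

Contextual bandits describe repeated decisions, such as which article to show or which treatment to offer, in which only the outcome of the chosen action is observed. General-purpose algorithms for them work by calling a supervised learning routine. The designer must choose between regression, which is cheap but trusts a model of the rewards, and cost-sensitive classification, which trusts no model but is expensive. A designer whose model is good but imperfect is poorly served by either choice. We ask whether such a model can remove most of the classification work while leaving the model-free regret guarantee intact. We show that it can, and we determine how much work it removes.

We use the standard stochastic setting. There is a context space $\X$ and a set $\A$ of $K\ge2$ actions. In each of $T$ rounds a pair $(x_t,r_t)\in\X\times[0,1]^{\A}$ is drawn independently from an unknown distribution. The learner sees $x_t$, chooses $a_t$, and sees $r_t(a_t)$. We write $f^*(x,a)=\E[r_t(a)\mid x_t=x]$. A policy is a map $\pi:\X\to\A$, and its value is $V(\pi)=\E_x f^*(x,\pi(x))$. Given a finite class $\Pi$ with best member $\pi^*\in\arg\max_{\pi\in\Pi}V(\pi)$, the regret is
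\begin{equation}
\Reg_T=\sum_{t=1}^T\big(r_t(\pi^*(x_t))-r_t(a_t)\big).
\end{equation}
The notation $\Ot$ hides factors polylogarithmic in $K$, $T$ and the inverse failure probability.

Oracle-based algorithms fall into two families. \emph{Agnostic} algorithms assume nothing about $f^*$. They reach $\Pi$ through a \emph{classification oracle}, which takes a finite list of pairs $(x_s,c_s)\in\X\times\mathbb{R}^{\A}$ and returns
\begin{equation}
\label{eq:csc}
\arg\max_{\pi\in\Pi}\sum_s c_s(\pi(x_s)).
\end{equation}
Ties are broken by a fixed rule, and a returned policy can be stored and evaluated on any context. Uniform exploration gives regret of order $T^{2/3}$ \citep{langford2007}. \citet{dudik2011} obtained the optimal regret $\Ot(\sqrt{KT\ln|\Pi|})$ with polynomially many calls, and \citet{agarwal2014} reduced the count to $\Ot(\sqrt{KT/\ln|\Pi|})$. The count matters because \eqref{eq:csc} is a hard problem for most classes.

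\emph{Regression-based} algorithms fit $f^*$ within a class $\F$ and derive an exploration rule from the fit \citep{foster2018,foster2020beyond}. If $f^*\in\F$, then $O(\log T)$ least squares fits suffice for regret $\Ot(\sqrt{KT\ln|\F|})$ \citep{simchilevi2022}. If $\F$ misses $f^*$ by $\kappa$ in root mean square, the guarantees for this family contain an extra term of order $\kappa\sqrt{K}\,T$ \citep{foster2020adapting,krishnamurthy2021b}.

Choosing the better of the two families leaves a wide gap. Fix $K$, $|\Pi|$ and $|\F|$, and let $\kappa=T^{-1/4}$. The second family then guarantees regret $T^{3/4}$. The first guarantees regret $T^{1/2}$ with $T^{1/2}$ classification calls, exactly as it would with no model. Our algorithm has regret $\Ot(T^{1/2})$ and makes $\Ot(T^{1/4})$ classification calls, and the exponent $1/4$ cannot be improved.

\subsection{The problem with an imperfect model}
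\label{sec:example}

An informal example shows what classification calls are for. There are two actions, and the default action has mean reward $1/2$. The class consists of $M$ policies, each of which recommends the other action on its own small set of contexts. On those sets the other action is harmless, and elsewhere it loses $g$. One of the $M$ policies actually gains $\Delta\le g$ on its set. A learner that has extracted all $M$ policies from the oracle can experiment for free. A learner that has not must try the second action blindly, about $M/\Delta^2$ times, and it pays about $g$ for each trial.

So oracle calls tell the learner where exploration is cheap. A reward model gives the same kind of information. If its error were at most $\kappa$ everywhere, trying an action that it rates as nearly optimal would cost $O(\kappa)$, and the remaining actions could be ignored.

Three things stand in the way of this reasoning. The size of the error is unknown. The error is small only on average, so $\pi^*$ may earn its whole advantage on a set where the model is badly wrong. Finally, although the classification oracle can search for such sets, it may have to do so polynomially many times. We cannot afford fresh data for every search, and a sample that is reused for all of them overfits.

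\subsection{Related work on oracle complexity and misspecification}

The closest upper bound is that of \citet{agarwal2014}. They also prove a lower bound on the support of any distribution over policies that satisfies their variance constraints. That bound does not apply to other algorithms, and it does not involve a reward model. \citet{marinov2026} obtains first-order regret with $\Ot(K+\sqrt{KL^*/\ln|\Pi|})$ calls, where $L^*$ is the cumulative loss of the best policy. This adapts to small losses rather than to a good model, and it is of order $\sqrt{T}$ when mean rewards are near $1/2$. \citet{wei2020} use loss predictors to reduce regret, whereas we use them to reduce computation. Lower bounds on oracle calls in adversarial full-information learning are studied by \citet{hazan2016} and \citet{attias2026}.

On the regression side, \citet{foster2020beyond} handle a known uniform error, and \citet{foster2020adapting} and \citet{krishnamurthy2021b} adapt to an unknown average error. \citet{qin2026} treat misspecification in a general framework for offline oracles. All of these bounds are linear in $T$ at a fixed level of misspecification. To our knowledge, no earlier algorithm keeps the agnostic regret rate while its number of classification calls provably falls with the error of a model.

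We borrow several ideas. Our nested sets of context--action pairs resemble phased elimination \citep{evendar2006,auer2002}. Using a learning oracle to find sets on which a predictor is wrong is the auditing step of multicalibration and multiaccuracy \citep{hebert2018,kim2019}. Charging a reused sample only for the queries on which it raises an alarm is a description-length argument from adaptive data analysis \citep{dwork2015,blum2015}. What we add to that argument is a cascade in which the last sample raises no alarm at all. Our lower bound uses policies that deviate from a default on small sets, as in \citet{agarwal2014}, and a product of independent problems, as in \citet{agarwal2012}.

\section{Main results}
\label{sec:main}

We call our algorithm \emph{Audited Elimination}. Besides the classification oracle it uses a \emph{regression oracle}, meaning any procedure that maps a sample of triples $(x,a,r(a))$ to a function $\hat f:\X\times\A\to\mathbb{R}$. We begin with least squares over a finite class $\F$ of $[0,1]$-valued functions, and we treat general procedures afterwards. No relation between $\F$ and $\Pi$ is assumed. Misspecification is measured by
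\begin{equation}
\label{eq:B}
B(\F)=\min_{f\in\F}\ \E_x\max_{a}\big(f(x,a)-f^*(x,a)\big)^2,
\end{equation}
which bounds the approximation error under every rule for choosing actions \citep{krishnamurthy2021a,foster2020adapting}. For a failure probability $\delta\in(0,1)$, put
\begin{equation}
\label{eq:logs}
H=\lceil\log_2(KT)\rceil+2,\qquad \ell=\ln(48KT|\Pi|/\delta).
\end{equation}
An upper bound on $|\Pi|$ may be used in place of $|\Pi|$. The algorithm also takes a regret target $R\ge\sqrt{KT\ell}$.

\paragraph{Algorithm:}
Epoch $m$ starts with a baseline policy and ends with a new baseline that is $\Ot(2^{-m})$-optimal. In between it builds nested sets $S_0\supseteq S_1\supseteq\dots\supseteq S_m$ of context--action pairs. The set $S_0$ contains every deviation from the baseline. Exploring $S_j$ loses only $O(2^{-j})$ per round relative to the baseline, so $S_j$ can be explored for a time proportional to $2^j$.

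A pair in $S_j$ can reach $S_{j+1}$ in two ways. First, a model is fitted to data from $S_j$, and it proposes all pairs that it rates within $3\cdot2^{-j}$ of the baseline. The proposal is accepted if a fresh sample confirms that exploring it is cheap. Second, the classification oracle \emph{audits} the pairs that remain. It looks for a policy that uses them often and loses little by doing so, and the pairs used by that policy are promoted. The audit repeats until no such policy is found. Appendix~\ref{app:algorithm} gives the details.

\paragraph{Computation outside the oracles:}
The algorithm fits at most $H^2$ regressions. It keeps no distribution over policies. Each set $S_j$ and each baseline is described by stored models and stored policies, so choosing an action requires evaluating each of these once at the current context.

\begin{theorem}[Finite model class]
\label{thm:finite}
Run Audited Elimination with $R=\sqrt{KT\ell}$ and least squares over $\F$. With probability at least $1-\delta$, its regret is $O(H^3\sqrt{KT\ell})$ and its number of classification calls is
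\begin{equation}
\label{eq:finite}
O\left(H^3+H^2\min\left\{\sqrt{\frac{KT}{\ell}},\ \ \sqrt{\frac{B(\F)\,KT}{\ell}}+\frac{\ln|\F|}{\ell}\right\}\right).
\end{equation}
\end{theorem}

The regret bound contains neither $B(\F)$ nor $|\F|$. Both appear only in \eqref{eq:finite}, as a bias term and a variance term. With a useless model we recover the count of \citet{agarwal2014}, up to logarithmic factors. With a well-specified model and $\ln|\F|=O(\ell)$, the count is polylogarithmic. In between, each improvement in the model gives a proportional saving, and the algorithm does not need to know which case it is in.

\paragraph{Understanding the audit:}
A policy found by the audit performs well on pairs that the model rated poorly. It therefore exposes a definite amount of model error. Promoted sets are disjoint, so no error is counted twice, and the number of promotions is at most the total error divided by the audit's threshold.

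The difficulty is to trust the audit when it stops. After $k$ promotions, the set of remaining pairs encodes about $k\ln|\Pi|$ nats of information about the sample. The resulting error bound on that set is $k$ times too large. We therefore run the audit on $H$ independent samples with increasing thresholds, and we consult a sample only when all earlier ones are satisfied. If sample $h$ demands a promotion, it disagrees with sample $h-1$ about the promoted set. These disagreements add up over disjoint sets, while overfitting can explain only an amount proportional to the number of promotions that the two samples have demanded. It follows that each sample demands at most half as many promotions as its predecessor (Lemma~\ref{lem:cascade}). The last sample demands none, so its verdict is as reliable as that of fresh data.

\paragraph{General regression procedures:}
The proof uses least squares only through an error bound. An \emph{action kernel} $p$ assigns a distribution $p(\cdot\mid x)$ on $\A$ to each context. Write
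\[
\err_p(f)=\E_x\,\E_{a\sim p(\cdot\mid x)}\big(f(x,a)-f^*(x,a)\big)^2 .
\]

\begin{assumption}[$(\kappa,D)$-accuracy]
\label{ass:main}
For every action kernel $p$ and every $n\le T$, the output $\hat f$ of the regression oracle on $n$ independent rounds played with $p$ satisfies $\err_p(\hat f)\le\kappa^2+D/n$ with probability at least $1-\delta/(4T)$.
\end{assumption}

\begin{theorem}[Main result]
\label{thm:main}
Let $R\ge\sqrt{KT\ell}$. For every regression oracle, Audited Elimination has $\Reg_T=O(H^3R)$ with probability at least $1-\delta$. If Assumption~\ref{ass:main} holds for some $\kappa,D\ge0$, then with probability at least $1-\delta$ it has this regret and makes at most
\begin{equation}
\label{eq:main}
2H^3+H^2\,\min\Big\{1,\ \kappa+\frac{D}{R}\Big\}\,\frac{K^2T^2\ell}{R^3}
\end{equation}
classification calls. The algorithm does not use $\kappa$ or $D$.
\end{theorem}

Since $(\kappa,D)$ is not an input, we may apply the theorem with the best valid pair. Appendix~\ref{app:rates} verifies the following examples. Each takes $R=\sqrt{KT\ell}$ and has regret $\Ot(\sqrt{KT\ell})$.

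Example 1: The oracle ignores its data and returns a given predictor $f_0$, for instance one trained on a related task. The number of calls is $\Ot(1+\sqrt{B(\{f_0\})KT/\ell})$.

Example 2: The oracle runs penalized least squares over finite classes $\F_1,\F_2,\dots$. The number of calls is
\[
\Ot\Big(1+\min_i\Big\{\sqrt{B(\F_i)KT/\ell}+\ln(i|\F_i|)/\ell\Big\}\Big).
\]
Ordinary supervised model selection thus carries over to the oracle count.

Example 3: The oracle has error $\Ot(n^{-\rho})$ under every kernel, for some $\rho\in(0,1]$, as is typical of nonparametric methods. Suppressing $K$ and $\ell$, the number of calls is $\Ot(T^{(1-\rho)/(2-\rho)})$. This is polynomially smaller than $\sqrt T$ for every $\rho$.

\paragraph{Both terms are necessary:}
In the next theorem the learner may randomize, may play actions that no known policy recommends, and may use unlimited computation. It knows the context distribution and the model class, and it may query the oracle on any contexts. The only restriction is that it reaches $\Pi$ through \eqref{eq:csc}.

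\begin{theorem}[Lower bound]
\label{thm:lower}
Let $d\ge1$ be an integer, let $g\in(0,1/8]$ and $R\ge\sqrt{KTd}$, and suppose that
\[
N:=\big\lfloor 2^{-27}\,g\,K^2T^2d/R^3\big\rfloor\ \ge\ K .
\]
There is a family of problems, with a common context distribution and a common model class $\F$, such that:
\begin{enumerate}
\item[(a)] in every problem, $|\Pi|=(8N)^d$ and $\Pi$ contains a policy that is optimal at every context;
\item[(b)] in every problem, $|f^*(x,a)-1/2|\le g$ for all $x$ and $a$;
\item[(c)] in every problem, $f^*\in\F$, and $\ln|\F|=O(gR\ln(KT))$;
\item[(d)] every learner limited to $N$ classification calls has expected regret at least $R$ on some problem in the family.
\end{enumerate}
\end{theorem}

Property (b) provides a model with bias $g$ and no variance. Property (c) provides a model with no bias and $D/R=\Ot(g)$. The same family therefore accounts for both terms of \eqref{eq:main}. In particular, realizability alone does not make classification calls unnecessary: near-optimal regret against $\Pi$ can require about $\ln|\F|/\ln|\Pi|$ of them.

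\begin{corollary}[Oracle complexity with a model]
\label{cor:tight}
There is a universal constant $C$ with the following property. Let $T\ge2$, $\Lambda\ge\ln(KT)$ and $R\ge CH^3\sqrt{KT\Lambda}$. Consider all problems with $K$ actions, $\ln|\Pi|\le\Lambda$, and a regression oracle satisfying Assumption~\ref{ass:main} with $\delta=1/T$. Let $N^*$ be the smallest budget of classification calls with which some learner has expected regret at most $R$ on all of them, and put
\[
\Theta=\min\Big\{1,\ \kappa+\frac DR\Big\}\frac{K^2T^2\Lambda}{R^3}.
\]
Then $N^*\le H^C(1+\Theta)$. If $\Theta\ge CH^2K$, then also $N^*\ge\Theta/(CH^2)$.
\end{corollary}

\section{Discussion}

A reward model can guide exploration without being trusted. When its proposals are tested and its omissions are audited, its bias and variance affect only the amount of classification work. Theorems~\ref{thm:main} and~\ref{thm:lower} show that this work scales with $\kappa+D/R$. Three questions remain.

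\paragraph{Fewer calls than actions}
Our lower bound requires a budget of at least $K$ calls. Below that range we show that $\Ot(1+\Theta)$ calls suffice, but we do not determine the optimal number. For constant $K$ the characterization is complete up to logarithmic factors.

\paragraph{Logarithmic factors}
The cascade costs several powers of $\log(KT)$, which we have not optimized. We do not know whether the savings in \eqref{eq:finite} are compatible with regret $O(\sqrt{KT\ln|\Pi|})$.

\paragraph{Weaker measures of error}
The quantity \eqref{eq:B} takes the worst action in each context. We need this because a model error at the baseline action affects the comparison with every other action. It would be useful to replace the maximum by an average without losing a factor that depends on $K$.

\appendix

\section{Detailed setup}

\subsection{Preliminaries}

All sets and functions are assumed measurable. For $U\subseteq\X\times\A$ let $U(x)=\{a:(x,a)\in U\}$. For a function $\phi$ on pairs, write
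\[
\int_U\phi=\E_x\sum_{a\in U(x)}\phi(x,a),\qquad \mu(U)=\int_U1\le K .
\]
We identify a policy $\pi$ with its graph $\{(x,\pi(x))\}$, so $\mu(\pi\cap U)\le1$. Relative to a baseline policy $q$, define
\[
\adv(x,a)=f^*(x,a)-f^*(x,q(x)),\qquad A(U)=\int_U\adv .
\]
The policy that follows $\pi$ when $(x,\pi(x))\in U$, and follows $q$ otherwise, has value $V(q)+A(\pi\cap U)$.

Let $S$ be a set of pairs disjoint from $q$. The kernel $p_S$ gives probability $1/(2K)$ to each action in $S(x)$. It gives the remaining probability, which is at least $1/2$, to $q(x)$. Its expected reward is
\begin{equation}
\label{eq:kernelvalue}
V(q)+A(S)/(2K).
\end{equation}
A \emph{block} is a run of $n$ consecutive rounds played with $p_S$. For $U\subseteq S$, a block gives the unbiased estimates
\begin{equation}
\label{eq:estimates}
\hat A(U)=\frac1n\sum_t r_t(a_t)\sum_{a\in U(x_t)}\left(\frac{\I\{a_t=a\}}{p_S(a\mid x_t)}-\frac{\I\{a_t=q(x_t)\}}{p_S(q(x_t)\mid x_t)}\right),
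\qquad
\hat\mu(U)=\frac1n\sum_t|U(x_t)| .
\end{equation}
Both are additive over disjoint sets. For fixed $U$, both $\hat A(\pi\cap U)$ and $\hat\mu(\pi\cap U)$ have the form $\sum_tc_t(\pi(x_t))$. Any linear combination of such terms can therefore be maximized over $\Pi$ with one call to \eqref{eq:csc}.

\subsection{Algorithm}
\label{app:algorithm}

Set
\[
\lambda=\frac{R}{\sqrt{KT\ell}}\ge1,\qquad \nu=\lceil\lambda^2K\ell\rceil=\lceil R^2/T\rceil,\qquad \theta=\frac1{H\lambda^2},\qquad g_j=2^{-j}.
\]
Let $q_1$ be any constant policy. The algorithm runs epochs $m=1,2,\dots$ and halts as soon as $T$ rounds have been played. In epoch $m$ the baseline is $q=q_m$, and
\[
\epsilon=2^{-m},\qquad \xi=32H\lambda^2\epsilon,\qquad S_0=\{(x,a):a\ne q(x)\}.
\]
Every block at level $j$ of this epoch has length $\nu2^{m+j}$ and is played with $p_{S_j}$. For $j=0,\dots,m-1$, with $g=g_j$, the algorithm takes four steps.

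\begin{enumerate}
\item \textbf{Propose.} Play one block and pass it to the regression oracle, obtaining $\hat f$. Let
\[
G'=\{(x,a)\in S_j:\ \hat f(x,a)-\hat f(x,q(x))\ge-3g\}.
\]

\item \textbf{Test.} Play a new block. If it gives $\hat A(G')\ge-11Kg$, accept the proposal and set $G=G'$. Otherwise set $G=\emptyset$.

\item \textbf{Audit.} Play $H$ new blocks. Let $\sigma=g/(2H)$. For $h=1,\dots,H$, use the $h$th block to define
\[
\Gamma_h(U)=\hat A(U)+\gamma_h\hat\mu(U),\qquad \gamma_h=2g-(2h-1)\sigma .
\]
Start from $L=S_j\setminus G$ and repeat the following iteration.
\begin{quote}
For $h=1,2,\dots,H$ in order, compute $\pi\in\arg\max_{\pi\in\Pi}\Gamma_h(\pi\cap L)$. At the first $h$ for which the maximum exceeds $5h\xi$, say that block $h$ \emph{fires}, remove $\pi\cap L$ from $L$, and end the iteration.
\end{quote}
Stop after an iteration in which no block fires. Let $L_j$ be the final $L$, and put $S_{j+1}=S_j\setminus L_j$.

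\item \textbf{Evaluate.} Play a new block and use it to define
\[
\underline A_j(\pi)=\hat A(\pi\cap L_j)-\theta g_j\,\hat\mu(\pi\cap L_j).
\]
\end{enumerate}

At level $j=m$, set $L_m=S_m$ and take only step 4. The sets $L_0,\dots,L_m$ partition $S_0$. The epoch ends with two further calls:
\[
\pi'\in\arg\max_{\pi\in\Pi}\sum_{j=0}^m\underline A_j(\pi),\qquad \pi''\in\arg\max_{\pi\in\Pi}\underline A_m(\pi).
\]
If the first maximum is at least the second, set $q_{m+1}=\pi'$. Otherwise let $q_{m+1}$ follow $\pi''$ when $(x,\pi''(x))\in L_m$, and follow $q$ elsewhere.

Each firing removes a set with positive score. That set contains at least one pair $(x_t,a)$ whose context appears in an audit block. An audit therefore has at most $KT$ firings.

\section{Proofs}

\subsection{Overview of the proof of Theorem~\ref{thm:main}}

\begin{itemize}
\item Lemma~\ref{lem:dev} bounds the error of a block on a fixed set. Lemma~\ref{lem:replay} extends this to sets built by the audit, with an error proportional to the number of times that block fires.
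\item Lemma~\ref{lem:cascade} shows that the last block never fires. It follows that $\pi^*$ either rarely uses the pairs left at level $j$ or loses reward on them. The lemma also bounds the number of firings by a potential $\Phi$.
\item Lemma~\ref{lem:potential} bounds $\Phi$ by the error of the model. This is the only use of Assumption~\ref{ass:main}.
\item Lemma~\ref{lem:cost} shows that exploring $S_j$ is cheap, and Lemma~\ref{lem:baseline} shows that the new baseline is nearly as good as $\pi^*$.
\end{itemize}

If $\nu>T$, the first block is never completed, no call is made, and $\Reg_T\le T<R$. We therefore assume $\nu\le T$. The last block of epoch $m-1$ has length $\nu4^{m-1}$. Hence every epoch $m$ that is started satisfies
\begin{equation}
\label{eq:epochs}
2^m\le2\sqrt{T/\nu}\le 2T/R,\qquad m+1\le H .
\end{equation}
The schedule of blocks is deterministic. The statements below refer to steps that are completed within the horizon.

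\subsection{Bounds on a single block}

We use a standard form of Bernstein's inequality. Let $\bar Z$ be the mean of $n$ independent copies of $Z$, and let $\eta>0$ satisfy $|\eta Z|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\E e^{\pm\eta Z}\le\exp(\pm\eta\E Z+\eta^2\E Z^2)$. By Markov's inequality, with probability at least $1-2e^{-u}$,
\begin{equation}
\label{eq:bernstein}
|\bar Z-\E Z|\le\eta\,\E Z^2+\frac{u}{\eta n}.
\end{equation}

\begin{lemma}[Error on a fixed set]
\label{lem:dev}
Consider a block at level $j$ of epoch $m$, conditionally on the past. Fix $U\subseteq S_j$, $|\gamma|\le2$, $\alpha\in(0,1]$ and $k\ge1$. With probability at least $1-2e^{-k\ell}$,
\[
\big|\hat A(U)+\gamma\hat\mu(U)-A(U)-\gamma\mu(U)\big|\le\alpha g_j\,\mu(U)+\frac{16k\epsilon}{\alpha\lambda^2}.
\]
\end{lemma}

\begin{proof}
Let $Y$ be the contribution of one round to $n\hat A(U)$. If $a_t\in U(x_t)$, then $|Y|\le2K$. If $a_t=q(x_t)$, then $|Y|\le|U(x_t)|/p_{S_j}(q(x_t)\mid x_t)\le2K$. Otherwise $Y=0$. Hence
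\[
\E[Y^2\mid x_t]\le2K|U(x_t)|+2|U(x_t)|^2\le4K|U(x_t)| .
\]
Put $Z=Y+\gamma|U(x_t)|$. Since $(\gamma|U(x_t)|)^2\le4K|U(x_t)|$, we have $|Z|\le4K$ and $\E Z^2\le16K\mu(U)$. Apply \eqref{eq:bernstein} with $\eta=\alpha g_j/(16K)$ and $u=k\ell$, and use $ng_j=\nu2^m\ge\lambda^2K\ell/\epsilon$.
\end{proof}

\subsection{Guarantees for the audit}

Fix a level $j<m$ and write $g=g_j$. Let $k_h$ be the number of times that audit block $h$ fires. Let $U_h$ be the union of the sets removed at those firings, and put $U_{H+1}=\emptyset$.

\begin{lemma}[A block pays only for its own firings]
\label{lem:replay}
For each $h$, with probability at least $1-12e^{-\ell}$, all three sets $U\in\{U_h,\,U_{h+1},\,\pi^*\cap L_j\}$ satisfy
\begin{equation}
\label{eq:audit}
\big|\Gamma_h(U)-A(U)-\gamma_h\mu(U)\big|\le\sigma\mu(U)+(k_h+1)\xi .
\end{equation}
\end{lemma}

\begin{proof}
Condition on everything before the audit and on all audit blocks other than $h$. The kernel was fixed beforehand, so block $h$ still consists of independent rounds played with $p_{S_j}$.

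A \emph{record of length $k$} is a set of $k$ iteration numbers from $\{1,\dots,KT\}$, each with a policy from $\Pi$ attached. There are at most $(KT|\Pi|)^k$ such records. A record defines a replay of the audit that never reads block $h$. At a listed iteration, the replay removes $\pi\cap L$ for the attached policy $\pi$ and credits the firing to $h$. At any other iteration it follows the usual rule with block $h$ skipped. It stops when nothing fires, or after $KT$ firings.

Under our conditioning, the three sets produced by a given replay are fixed. For a record of length $k$, apply Lemma~\ref{lem:dev} to each of them, with $\gamma=\gamma_h$, $\alpha=1/(2H)$, and $k+1$ in place of $k$. The error is at most
\[
\sigma\mu(U)+32H(k+1)\epsilon/\lambda^2\le\sigma\mu(U)+(k+1)\xi .
\]
Since $e^{\ell}\ge2KT|\Pi|$, the total failure probability over all records is at most
\[
\sum_{k\ge0}6(KT|\Pi|)^ke^{-(k+1)\ell}\le12e^{-\ell}.
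\]

Now take the record that lists the actual firings of block $h$. It has length $k_h$. At every iteration not listed in it, block $h$ either was not reached or did not fire, so skipping it changes nothing. By induction on the iteration number, this replay coincides with the actual audit.
\end{proof}

\paragraph{Additional notation}
Let $\mathcal W$ be the event that the following bounds hold in every completed step. First, \eqref{eq:audit} holds for every audit block. Second, every test block satisfies
\begin{equation}
\label{eq:test}
|\hat A(G')-A(G')|\le5Kg .
\end{equation}
Third, every evaluation block satisfies, for all $\pi\in\Pi$,
\begin{equation}
\label{eq:eval}
A(\pi\cap L_j)-2\theta g_j\,\mu(\pi\cap L_j)-16H\epsilon\ \le\ \underline A_j(\pi)\ \le\ A(\pi\cap L_j)+16H\epsilon .
\end{equation}
Inequality \eqref{eq:test} follows from Lemma~\ref{lem:dev} with $\gamma=0$ and $\alpha=k=1$, because $16\epsilon\le8g\le4Kg$ when $j<m$. Inequality \eqref{eq:eval} follows from the same lemma with $\gamma=-\theta g_j$, $\alpha=\theta$ and $k=1$. In both cases the sets are determined before the block is played. Each block fails with probability at most $12|\Pi|e^{-\ell}$, and there are at most $T$ blocks. Therefore $\Pr(\mathcal W)\ge1-\delta/4$.

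Write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. Define the potential of the level by
\[
\Phi=\int_{S_j\setminus G}(\adv+2g)_+ .
\]

\begin{lemma}[The cascade]
\label{lem:cascade}
On $\mathcal W$, every audit satisfies the following, where $P=U_1\cup\dots\cup U_H$.
\begin{enumerate}
\item[(i)] The number of firings is at most $\Phi/(3\xi)$.
\item[(ii)] $A(P)\ge-2Kg$.
\item[(iii)] $A(\pi^*\cap L_j)+g\,\mu(\pi^*\cap L_j)\le6H\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sets removed at different firings are disjoint. By additivity, $\Gamma_h(U_h)\ge5hk_h\xi$. Together with \eqref{eq:audit} this gives
\begin{equation}
\label{eq:fire}
A(U_h)+(\gamma_h+\sigma)\mu(U_h)\ge(5hk_h-k_h-1)\xi .
\end{equation}
We have $\gamma_h+\sigma\le2g$. If $k_h\ge1$, the right side of \eqref{eq:fire} is at least $3k_h\xi$. If $k_h=0$, then $U_h$ is empty. In both cases $A(U_h)+2g\mu(U_h)\ge3k_h\xi$. Summing over $h$,
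\[
3\xi\sum_hk_h\le A(P)+2g\mu(P)=\int_P(\adv+2g)\le\Phi .
\]
This proves (i). Since the left side is nonnegative and $\mu(P)\le K$, it also proves (ii).

Now let $h\ge2$. Whenever block $h$ fires, block $h-1$ has just declined to fire on the same set $L$. So $\Gamma_{h-1}(\pi\cap L)\le5(h-1)\xi$ for every $\pi\in\Pi$, including the policy selected by block $h$. Summing over these firings gives $\Gamma_{h-1}(U_h)\le5(h-1)k_h\xi$. By \eqref{eq:audit} for block $h-1$,
\begin{equation}
\label{eq:quiet}
A(U_h)+(\gamma_{h-1}-\sigma)\mu(U_h)\le\big(5(h-1)k_h+k_{h-1}+1\big)\xi .
\end{equation}
The left sides of \eqref{eq:fire} and \eqref{eq:quiet} are equal, because $\gamma_{h-1}-\gamma_h=2\sigma$. Hence $4k_h\le k_{h-1}+2$. This implies $k_h\le k_{h-1}/2$ when $k_h\ge1$, and that inequality is trivial when $k_h=0$. Since $k_1\le KT$, we obtain $k_H\le KT/2^{H-1}<1$. Thus $k_H=0$.

When the audit stops, $\Gamma_H(\pi^*\cap L_j)\le5H\xi$. Apply \eqref{eq:audit} with $k_H=0$ and use $\gamma_H-\sigma=g$. The left side of (iii) is then at most $(5H+1)\xi\le6H\xi$.
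\end{proof}

\subsection{Bounding the potential}

\begin{lemma}[The potential is bounded by the model error]
\label{lem:potential}
Suppose that $\mathcal W$ holds, and that the model fitted at level $j$ of epoch $m$ has $\err_{p_{S_j}}(\hat f)\le\kappa^2+D/n$, where $n=\nu2^{m+j}$. Then
\[
\Phi\le12K\min\Big\{1,\ \kappa+\frac{D}{\nu2^m}\Big\}.
\]
\end{lemma}

\begin{proof}
Since $\adv\le1$ and $g\le1$, we always have $\Phi\le3K$. For the other bound, define
\[
e(x,a)=\big|\hat f(x,a)-\hat f(x,q(x))-\adv(x,a)\big|,\qquad \Psi(U)=\int_U(e-g)_+ .
\]
We first show that $\Phi\le4\Psi(S_j)$. By the definition of $G'$,
\begin{equation}
\label{eq:pointwise}
(\adv+2g)_+\le(e-g)_+\ \text{ on }S_j\setminus G',\qquad \adv_-\le4g+(e-g)_+\ \text{ on }G'.
\end{equation}
If the proposal is accepted, the first inequality gives $\Phi\le\Psi(S_j)$.

If it is rejected, then $A(G')<-6Kg$ by \eqref{eq:test}. The second inequality in \eqref{eq:pointwise} then gives
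\[
\int_{G'}(\adv+2g)_+\le2Kg+\int_{G'}\adv_+=2Kg+A(G')+\int_{G'}\adv_-\le\Psi(G').
\]
Adding the integral over $S_j\setminus G'$ gives $\Phi\le\Psi(S_j)$ in this case too. In particular, $\Phi\le4\Psi(S_j)$.

It remains to bound $\Psi(S_j)$. Write $\mathcal E=\err_{p_{S_j}}(\hat f)$. The kernel gives probability $1/(2K)$ to each action of $S_j(x)$ and at least $1/2$ to $q(x)$. Therefore
\[
\int_{S_j}e^2\le2\int_{S_j}(\hat f-f^*)^2+2K\,\E_x\big(\hat f(x,q(x))-f^*(x,q(x))\big)^2\le4K\mathcal E .
\]
The Cauchy--Schwarz inequality gives $\Psi(S_j)\le\int_{S_j}e\le2K\sqrt{\mathcal E}$. The inequality $(e-g)_+\le e^2/(4g)$ gives $\Psi(S_j)\le K\mathcal E/g$. If $\kappa^2\ge D/n$, the first bound is at most $3K\kappa$. Otherwise the second is at most $2KD/(ng)=2KD/(\nu2^m)$. The lemma follows.
\end{proof}

\subsection{Bounding the regret of a round}

\begin{lemma}[Exploration is cheap]
\label{lem:cost}
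On $\mathcal W$, a round at level $j$ of epoch $m$ has conditional expected reward at least $V(q_m)-18g_j$.
\end{lemma}

\begin{proof}
We have $A(S_0)\ge-K$. The set $S_{j+1}$ is the disjoint union of the sets $G$ and $P$ from level $j$. By the acceptance rule and \eqref{eq:test}, $A(G)\ge-16Kg_j$. Lemma~\ref{lem:cascade}(ii) then gives $A(S_{j+1})\ge-18Kg_j=-36Kg_{j+1}$. Now use \eqref{eq:kernelvalue}.
\end{proof}

\begin{lemma}[The new baseline is nearly optimal]
\label{lem:baseline}
On $\mathcal W$, every completed epoch $m$ satisfies $V(\pi^*)-V(q_{m+1})\le420H^2\,2^{-m}$.
\end{lemma}

\begin{proof}
Let $\beta$ be the larger of the two maxima computed at the end of the epoch. The difference $V(q_{m+1})-V(q)$ equals $\sum_jA(\pi'\cap L_j)$ or $A(\pi''\cap L_m)$, according to which candidate is chosen. The upper bound in \eqref{eq:eval} and $m+1\le H$ give
\begin{equation}
\label{eq:beta}
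V(q_{m+1})-V(q)\ge\beta-16H^2\epsilon .
\end{equation}
Put $A_j=A(\pi^*\cap L_j)$ and $\mu_j=\mu(\pi^*\cap L_j)$. Then $\sum_{j\le m}A_j=V(\pi^*)-V(q)$ and $g_m\mu_m\le\epsilon$.

Suppose first that $\sum_{j<m}A_j\le0$. Then $A_m\ge V(\pi^*)-V(q)$. The lower bound in \eqref{eq:eval} gives
\[
\beta\ge\underline A_m(\pi^*)\ge V(\pi^*)-V(q)-2\epsilon-16H\epsilon .
\]
Suppose instead that $\sum_{j<m}A_j>0$. Summing Lemma~\ref{lem:cascade}(iii) over $j<m$ gives $\sum_{j<m}g_j\mu_j\le6H^2\xi=192H^3\lambda^2\epsilon$. Hence
\[
\beta\ge\sum_{j\le m}\underline A_j(\pi^*)\ge V(\pi^*)-V(q)-2\theta(192H^3\lambda^2+1)\epsilon-16H^2\epsilon .
\]
Since $\theta=1/(H\lambda^2)$, both cases give $\beta\ge V(\pi^*)-V(q)-402H^2\epsilon$. Combine this with \eqref{eq:beta}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with the regret. On $\mathcal W$, Lemmas~\ref{lem:cost} and~\ref{lem:baseline} bound the conditional expected regret of a round at level $j$ of epoch $m$ by
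\[
18\cdot2^{-j}+840H^22^{-m}.
\]
For $m=1$ this bound is trivial. A level has at most $H+3\le2H$ blocks, so epoch $m$ contributes at most
\[
2H\sum_{j=0}^m\nu2^{m+j}\big(18\cdot2^{-j}+840H^22^{-m}\big)=O(H^3\nu2^m).
\]
By \eqref{eq:epochs} and $\nu\le2R^2/T$, the sum over epochs is $O(H^3\sqrt{\nu T})=O(H^3R)$. By Azuma's inequality, with probability at least $1-\delta/2$, the regret exceeds the sum of its conditional expectations by at most $\sqrt{8T\ln(2/\delta)}=O(R)$. No property of the regression oracle has been used.

Now suppose that Assumption~\ref{ass:main} holds. Each regression block is played with a kernel fixed in advance. So with probability at least $1-\delta/4$, every fitted model satisfies the hypothesis of Lemma~\ref{lem:potential}. An audit with $k$ firings makes at most $H(k+1)$ calls. By Lemmas~\ref{lem:cascade}(i) and~\ref{lem:potential}, an audit in epoch $m$ therefore makes at most
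\[
H+\frac{H\Phi}{3\xi}\le H+\frac{K}{8\lambda^2}\min\Big\{2^m,\ \kappa2^m+\frac D\nu\Big\}
\le H+\frac{KT}{4\lambda^2R}\min\Big\{1,\ \kappa+\frac DR\Big\}
\]
calls. The last step uses $2^m\le2T/R$ and $\nu\ge R^2/T$. We also have $KT/(\lambda^2R)=K^2T^2\ell/R^3$. There are at most $H^2$ audits, and at most $2H$ calls are made outside them. This gives \eqref{eq:main}. The three failure probabilities sum to at most $\delta$. \qed

\section{Learning rates}
\label{app:rates}

The following oracle inequality is standard. We include the proof for completeness.

\begin{lemma}[Penalized least squares]
\label{lem:ls}
Let $\F_1,\F_2,\dots$ be finite classes of $[0,1]$-valued functions, and let $u_i=\ln(16Ti^2|\F_i|/\delta)$. Given $n$ observations, let $\hat f$ minimize the average squared loss plus $8u_i/n$ over all $i$ and all $f\in\F_i$. Then, for every $i$, Assumption~\ref{ass:main} holds with $\kappa^2=3B(\F_i)$ and $D=32u_i$.
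\end{lemma}

\begin{proof}
Fix a kernel $p$, and let $Z_f=(f(x,a)-r(a))^2-(f^*(x,a)-r(a))^2$. Then $|Z_f|\le1$, $\E Z_f=\err_p(f)$ and $\E Z_f^2\le4\,\err_p(f)$. Apply \eqref{eq:bernstein} with $\eta=1/8$. With probability at least $1-\sum_i2|\F_i|e^{-u_i}\ge1-\delta/(4T)$, every $i$ and every $f\in\F_i$ satisfy
\[
|\bar Z_f-\err_p(f)|\le\tfrac12\err_p(f)+8u_i/n .
\]
If $\hat f$ is selected from class $\hat\imath$, then for every $f\in\F_i$,
\[
\tfrac12\err_p(\hat f)\le\bar Z_{\hat f}+8u_{\hat\imath}/n\le\bar Z_f+8u_i/n\le\tfrac32\err_p(f)+16u_i/n .
\]
Take $f$ to be the minimizer in \eqref{eq:B}, for which $\err_p(f)\le B(\F_i)$.
\end{proof}

When $R=\sqrt{KT\ell}$, the bound \eqref{eq:main} equals
\[
2H^3+H^2\min\Big\{\sqrt{KT/\ell},\ \ \kappa\sqrt{KT/\ell}+D/\ell\Big\}.
\]
Since $u_i\le\ell+2\ln(i|\F_i|)$, Lemma~\ref{lem:ls} gives Example~2. With a single class it gives Theorem~\ref{thm:finite}. Example~1 is the case $\kappa^2=B(\{f_0\})$ and $D=0$. For Example~3, note that $n^{-\rho}\le\kappa^2+\kappa^{2-2/\rho}/n$ for every $\kappa>0$: the first term suffices when $n\ge\kappa^{-2/\rho}$, and the second suffices otherwise. Take $\kappa=T^{-\rho/(4-2\rho)}$.

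\section{Necessity of the bias and variance terms}

\subsection{The family of problems}

We use the parameters of Theorem~\ref{thm:lower}, and we set
\[
M=8N,\qquad \Delta=\frac{64RM}{KT},\qquad s=\Big\lfloor\frac1{100\Delta^2}\Big\rfloor,\qquad \bar n=\frac{KT}{8dM},\qquad W=\big\lceil 2T\ln K\cdot e^{24g^2s+6}\big\rceil .
\]
The definition of $N$ gives $2^{-25}\le MR^3/(gK^2T^2d)\le2^{-24}$. Since $R^2\ge KTd$, we have $\Delta\le2^{-18}g$. Hence $s\ge16$ and $s\ge1/(200\Delta^2)$. We will use four consequences:
\begin{equation}
\label{eq:params}
gNs\ge\frac{2R}{d},\qquad \frac{\Delta\bar n}{4}=\frac{2R}{d},\qquad s\le\frac{\bar n}{4},\qquad dM\le gR .
\end{equation}
The first holds because $gNs\ge gM/(1600\Delta^2)=gK^2T^2/(1600\cdot4096\,R^2M)\ge 2.56\,R/d$. The second is an identity. The third holds because $\Delta^2\bar n=512MR^2/(KTd)\ge512$. The fourth holds because $dM\le g(KTd)^2/R^3$.

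Let $\A=\{0,\dots,K-1\}$, and write $[n]=\{1,\dots,n\}$. A context is a pair $x=(i,y)$. The \emph{group} $i$ is uniform on $[d]$. Independently, $y$ is an $M\times W$ array of independent entries. Each entry equals any given nonzero action with probability $1/(2M)$, and equals $0$ otherwise.

A problem is specified by \emph{keys} $z\in[W]^{d\times M}$ and a vector $v\in[M]^d$. At the context $x=(i,y)$, \emph{expert} $u\in[M]$ recommends the action $b_u(x)=y_{u,z_{i,u}}$. A policy picks one expert for each group:
\[
\Pi_z=\big\{(i,y)\mapsto b_{u_i}(i,y)\ :\ (u_1,\dots,u_d)\in[M]^d\big\}.
\]
The objective \eqref{eq:csc} separates over groups. The oracle returns the smallest maximizing index $u_i$ in each group. We let it reveal these indices together with their keys $z_{i,u_i}$, which determine the policy.

For $a\ne0$, let $I(x,a)=\{u:b_u(x)=a\}$. Rewards are Bernoulli, with means
\[
f_{z,v}(x,a)=\begin{cases}
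1/2-g&\text{if }a\ne0\text{ and }I(x,a)=\emptyset,\\
1/2+\Delta&\text{if }a\ne0\text{ and }I(x,a)=\{v_i\},\\
1/2&\text{otherwise.}
\end{cases}
\]
The policy indexed by $v$ never has mean reward below $1/2$, and it takes the action of mean $1/2+\Delta$ whenever one exists. This proves (a), and (b) follows from $\Delta\le g$.

Let $\F$ consist of all the functions $f_{z,v}$. Then $\ln|\F|\le dM\ln W+d\ln M$, and $\ln W\le24g^2s+O(\ln(KT))$. Moreover,
\[
dMg^2s\le\frac{dg^2K^2T^2}{409600\,R^2M}\le82\,gR .
\]
Together with $dM\le gR$, this proves (c).

\subsection{Proof of Theorem~\ref{thm:lower}}

It remains to prove (d). Draw $z$ and $v$ uniformly at random. Fix a group $i$, and condition on the coordinates of $v$ other than $v_i$. For $u\in[M]$ we compare four laws of the keys and the interaction.
\begin{itemize}
\item $P_u$ is the law when $v_i=u$.
\item $P_0$ is the law when $\Delta$ is replaced by $0$ in group $i$. It does not depend on $u$.
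\item $P_u'$ is like $P_0$, except that the oracle may not select expert $u$ in group $i$.
\item $Q_u$ is like $P'_u$, except that nonzero actions in group $i$ with $I(x,a)=\{u\}$ have mean $1/2-g$.
\end{itemize}
Consider a round in group $i$ with $a_t\ne0$. Call it a \emph{hit} if $I(x_t,a_t)=\{u\}$, and a \emph{waste} if $I(x_t,a_t)=\emptyset$. Let $E_u$ be the event that an $s$th hit occurs and is preceded by fewer than $Ns$ wastes. This event is determined by the keys and by the interaction stopped at the $s$th hit, or at time $T$ if there is none.

\begin{lemma}[An irrelevant key is rarely hit]
\label{lem:key}
$Q_u(E_u)\le\exp(-24g^2s-6)$.
\end{lemma}

\begin{proof}
Under $Q_u$, the key $z_{i,u}$ affects neither the oracle nor the mean rewards. It is therefore uniform on $[W]$ and independent of the other keys, the contexts and the actions.

List the pairs $(t,a_t)$ for the rounds in group $i$ with $a_t\ne0$ and $I(x_t,a_t)\subseteq\{u\}$, and keep at most the first $Ms/4$ of them. This list does not depend on $z_{i,u}$. Say that $w\in[W]$ \emph{matches} a list if $(y_t)_{u,w}=a$ for at least $s$ of its pairs $(t,a)$. Since $Ns+s\le Ms/4$, the event $E_u$ implies that $z_{i,u}$ matches the realized list.

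Now fix any list $\mathcal L$ of at most $Ms/4$ pairs with distinct rounds and nonzero actions. There are at most $K^T$ such lists. Different values of $w$ match $\mathcal L$ independently, each with probability at most
\[
\binom{Ms/4}{s}(2M)^{-s}\le(e/8)^s\le e^{-s}.
\]
Let $Y_{\mathcal L}$ be the number of values that match. Then $\E e^{Y_{\mathcal L}}\le\exp(2We^{-s})$. By Jensen's inequality,
\[
\E\max_{\mathcal L}Y_{\mathcal L}\le\ln\sum_{\mathcal L}\E e^{Y_{\mathcal L}}\le T\ln K+2We^{-s}.
\]
Averaging over $z_{i,u}$ gives $Q_u(E_u)\le(T\ln K)/W+2e^{-s}$. Each term is at most $\frac12\exp(-24g^2s-6)$. For the first this is the choice of $W$. For the second it follows from $s(1-24g^2)\ge10$.
\end{proof}

\begin{lemma}[The best expert is rarely hit cheaply]
\label{lem:hit}
$\frac1M\sum_uP_u(E_u)\le3/8$.
\end{lemma}

\begin{proof}
For $|c|\le1/4$, the relative entropy between Bernoulli laws satisfies
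\[
\mathrm{kl}(1/2,\,1/2+c)=-\tfrac12\ln(1-4c^2)\le3c^2 .
\]
The laws $P_u'$ and $Q_u$ have the same keys and the same oracle. They differ only in the rewards of hits. By the chain rule, their restrictions to the keys and the interaction stopped at the $s$th hit satisfy $\mathrm{KL}(P'_u\|Q_u)\le3g^2s$. Data processing gives $P(E)\ln(1/Q(E))\le\mathrm{KL}(P\|Q)+\ln2$ for any two laws and any event. With Lemma~\ref{lem:key},
\[
P_u'(E_u)\le\frac{3g^2s+\ln2}{24g^2s+6}\le\frac18 .
\]

Next, couple $P_0$ and $P_u'$ by using the same keys, contexts, rewards and internal randomness. Deleting an index that is not the smallest maximizer does not change the smallest maximizer. So the two runs agree unless the oracle under $P_0$ returns expert $u$ in group $i$. Each call returns one expert in that group, and there are at most $N=M/8$ calls. Therefore
\[
\frac1M\sum_uP_0(E_u)\le\frac18+\frac NM=\frac14 .
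\]

Finally, $P_0$ and $P_u$ also differ only in the rewards of hits. Their stopped laws satisfy $\mathrm{KL}(P_0\|P_u)\le3\Delta^2s\le0.03$. Pinsker's inequality gives $P_u(E_u)\le P_0(E_u)+1/8$.
\end{proof}

Under $P_u$, call a round an \emph{opportunity} if it lies in group $i$ and some action has mean $1/2+\Delta$. Rounds are opportunities independently, each with probability
\[
\frac1d\cdot\frac{K-1}{2M}\Big(1-\frac1{2M}\Big)^{M-1}\ge\frac{K}{8dM}=\frac{\bar n}{T}.
\]
Since $\bar n\ge4s\ge64$, a Chernoff bound shows that there are at least $\bar n/2$ opportunities with probability at least $7/8$. Combine this with Lemma~\ref{lem:hit}. With probability at least $1/2$ over $v_i$ and the interaction, there are at least $\bar n/2$ opportunities and $E_{v_i}$ fails.

On that event, either there are at least $Ns$ wastes or there are fewer than $s$ hits. Every waste has a gap in mean reward of at least $g$ relative to $\pi^*$. Every opportunity that is not a hit has a gap of at least $\Delta$. By \eqref{eq:params}, the gaps in group $i$ then sum to at least
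\[
\min\{gNs,\ \Delta(\bar n/2-s)\}\ge2R/d .
\]
All gaps are nonnegative, so group $i$ contributes at least $R/d$ to the expected regret. Summing over groups shows that the expected regret, averaged over $(z,v)$, is at least $R$. Some fixed $(z,v)$ attains at least this average. \qed

\subsection{Proof of Corollary~\ref{cor:tight}}

For the upper bound take $\delta=1/T$, so that $\ell=O(\Lambda)$. Run Audited Elimination with target $R/(C_1H^3)$ for a large constant $C_1$. This target is admissible when $C$ is large enough. If the algorithm is about to exceed the number of calls in \eqref{eq:main}, stop it and play arbitrarily. The guarantees of Theorem~\ref{thm:main} fail with probability at most $1/T$, which adds at most $1$ to the expected regret. The expected regret is thus at most $R$, and the budget is at most $H^C(1+\Theta)$.

For the lower bound, apply Theorem~\ref{thm:lower} with regret $2R$ and
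\[
d=\Big\lfloor\frac{\Lambda}{\ln(KT)}\Big\rfloor,\qquad g=\min\Big\{\frac18,\ \max\Big\{\kappa,\ \frac{D}{C_2HR}\Big\}\Big\},
\]
where $C_2$ is a large constant. The quantity inside the floor that defines $N$ is $\Omega(\Theta/H^2)$, so $N\ge K$ when $C$ is large enough. Since $8N\le KT$, we have $\ln|\Pi|\le\Lambda$.

If $g\le\kappa$, the oracle that always returns the constant $1/2$ is $(\kappa,D)$-accurate, by (b). Otherwise $g\le D/(C_2HR)$. By (c), Lemma~\ref{lem:ls} and the last inequality in \eqref{eq:params}, least squares over $\F$ is $(0,O(gRH))$-accurate. It is therefore $(\kappa,D)$-accurate when $C_2$ is large enough.

In both cases the regression oracle is the same for every problem in the family, so a learner can simulate it. By (d), $N$ calls do not suffice for expected regret $R$. Hence $N^*>N$, which gives $N^*\ge\Theta/(CH^2)$. \qed

\end{document}
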